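\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A further speedup of accelerated gradient methods under the Polyak--{\L}ojasiewicz inequality: A Moreau envelope approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $L$-smooth convex functions satisfying the Polyak--{\L}ojasiewicz (P{\L}) inequality with constant $\mu$, Wang and Peypouquet proved that a variant of Nesterov's method converges as $\mathcal O((1+\rho)^{-k})$, with $\rho\sim2(\sqrt2-1)\sqrt{\mu/L}\approx0.828\sqrt{\mu/L}$ if the minimizer is unique, and $\rho\sim2\mu/L$ in general. We show that the same method, with other coefficients, achieves $\rho=0.973\sqrt{\mu/L}$ for every condition number and every set of minimizers. The proof uses an energy that contains a Moreau envelope of the objective instead of the distance to a minimizer. It also improves the decay rate of the underlying inertial system. The new rate cannot be obtained by passing through quadratic growth, as earlier accelerated rates were: under that condition alone, no deterministic first order method has a constant above $0.856$. Finally, the best possible constant under the P{\L} inequality is below $1.211$, so the factor $\sqrt2$ and factor $2$ speedups of the strongly convex case do not extend to this class.
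\end{abstract}

\section{Introduction}
Throughout, $H$ is a real Hilbert space and $f:H\to\R$ is a convex function with $L$-Lipschitz gradient (an $L$-smooth function). We study the problem
$$\min_{x\in H}f(x),$$
whose solution set $S$ is assumed nonempty, and whose optimal value is $f^*$. Our standing hypothesis is the Polyak--{\L}ojasiewicz inequality
\begin{equation}\label{PL}\tag{P\L}
\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\qquad\text{for all }x\in H,
\end{equation}
where $0<\mu\le L$. We write $q=\mu/L$, and measure a linear rate $\mathcal O((1+\rho)^{-k})$ by the number $\rho$.

\medskip\noindent{\bf Acceleration with and without strong convexity.}
Every $\mu$-strongly convex function satisfies \eqref{PL}. For these functions, Nesterov's method \cite{Nesterov} has $\rho\sim\sqrt q$ as $q\to0$. This was raised to $\sqrt{2q}$ in \cite{Park} and to $2\sqrt q$ in \cite{TMM,ITEM}, and the last value is optimal \cite{DroriTaylor}. If one assumes \eqref{PL} and drops convexity altogether, then $\rho$ is at best of order $q$ \cite{Yue}. In that setting, accelerated rates have been obtained locally for functions with higher regularity \cite{Kassing,Feng}, and under a condition on the direction of the gradient \cite{Hermant}. The present work concerns global rates for the intermediate class of convex P{\L} functions.

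\medskip\noindent{\bf Inertial dynamics and their discretization.}
Wang and Peypouquet \cite{WP} study the system
\begin{equation}\label{HBF}\tag{HBF-H}
\ddot x+\alpha\dot x+\beta\nabla^2f(x)\dot x+\gamma\nabla f(x)=0,
\end{equation}
together with its explicit discretization with $\beta=h=1/\sqrt L$:
\begin{equation}\label{AGM}\tag{AGM}
\left\{\begin{aligned}
y_{k+1}&=x_k-h^2\nabla f(x_k),\\
x_{k+1}&=y_{k+1}+\tfrac1{1+\alpha h}(y_{k+1}-y_k)+\big(\tfrac\gamma{1+\alpha h}-1\big)(y_{k+1}-x_k).
\end{aligned}\right.
\end{equation}
For convex P{\L} functions they obtain $\rho\sim2q$ \cite[Theorem 16]{WP}. Their accelerated rate \cite[Theorem 14]{WP} requires a unique minimizer. It rests on the quadratic growth condition
\begin{equation}\label{QG}\tag{QG}
f(x)-f^*\ge\tfrac\mu2\dist(x,S)^2\qquad\text{for all }x\in H,
\end{equation}
which follows from \eqref{PL} with the same $\mu$ \cite{Bolte}. To our knowledge, all the global accelerated rates available for convex P{\L} functions come from this implication. The table lists them for smooth convex $f$, as $q\to0$.

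\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Result}&{\bf Hypothesis}&{\bf Unique minimizer}&$\rho$\\\hline
\cite[Theorem 16]{WP}&\eqref{PL}&not needed&$2q$\\\hline
Restarted Nesterov method \cite{Necoara}&\eqref{QG}&not needed&$0.368\sqrt q$\\\hline
\cite{ADLR}&\eqref{QG}&not needed&$0.5\sqrt q$\\\hline
Method of \cite{KimFessler}, restarted&\eqref{QG}&not needed&$0.520\sqrt q$\\\hline
\cite{ADR}&\eqref{QG}&needed&$0.586\sqrt q$\\\hline
\cite[Theorem 14]{WP}&\eqref{QG}&needed&$0.828\sqrt q$\\\hline
Theorem \ref{T:alg} below&\eqref{PL}&not needed&$0.973\sqrt q$\\\hline
\end{tabular}
\end{center}

\medskip\noindent{\bf Our contribution.}
We show that \eqref{PL} allows strictly more acceleration than \eqref{QG}, and strictly less than strong convexity.
\begin{enumerate}
\item For \eqref{HBF} with $\gamma=m+\alpha\beta$ and a suitable $\alpha$, the function values decay as $\mathcal O(e^{-0.688\sqrt{\mu m}\,t})$, whatever the set $S$ (Theorem \ref{T:dyn}). The constant obtained through \eqref{QG} in \cite{ADR} and \cite[Theorem 5]{WP} is $2-\sqrt2\approx0.586$.
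\item Our main result is Theorem \ref{T:alg}. With explicit coefficients, \eqref{AGM} satisfies
$$f(y_k)-f^*\le13\,(f(x_0)-f^*)(1+\rho)^{-k+1},\qquad\rho=\sqrt{\tfrac85\big(1-\tfrac1{\sqrt6}\big)\,q}>0.973\sqrt q,$$
for every $q\in(0,1]$. Thus the uniqueness assumption disappears and the rate increases, at no extra cost per iteration.
\item As $q\to0$, no deterministic first order method can guarantee $\rho\ge0.856\sqrt q$ under \eqref{QG}, or $\rho\ge1.211\sqrt q$ under \eqref{PL} (Theorem \ref{T:lower}). Hence Theorem \ref{T:alg} goes beyond every rate that can be proved from quadratic growth, and its constant is within a factor $1.25$ of the optimal one. We do not determine the optimal constant.
\end{enumerate}

Our energy combines the mechanical energy with two further terms. One is a running average of the tangent planes of $f$, as in estimate sequences and duality gap techniques \cite{Nesterov,DO}. The other is a Moreau envelope of $f$, whose use as a Lyapunov function is known from \cite{DD}. We control it by an inequality of Chen, Chewi, Salim and Wibisono \cite{CCSW}. The two terms fit together because the slope of the averaged plane is the negative of the momentum. Evaluating that plane at the proximal point therefore bounds the variation of the envelope. Proximal points appear only in the proofs.

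\medskip\noindent{\bf Organization of the paper.}
Section \ref{S:dyn} presents the energy in continuous time, where the computation is shortest. Section \ref{S:alg} carries it over to \eqref{AGM}. Section \ref{S:lower} contains the lower complexity bounds. The technical lemmas are proved in the appendices.

\section{Inertial dynamics}\label{S:dyn}
This section establishes the decay rate for \eqref{HBF}. Here $f$ is convex, twice continuously differentiable and satisfies \eqref{PL}. The trajectory $x:[0,\infty)\to H$ solves \eqref{HBF} with $x(0)=x_0$ and $\dot x(0)=-\beta\nabla f(x_0)$. Outside the statements of theorems, we take $f^*=0$.

\subsection{Two auxiliary functions}
For $\lambda>0$, the Moreau envelope of $f$ is
$$f_\lambda(x)=\min_{u\in H}\Big\{f(u)+\frac1{2\lambda}\|u-x\|^2\Big\}.$$
It is convex and differentiable, the minimum is attained at a unique point $u=\prox_{\lambda f}(x)$, and $\nabla f_\lambda(x)=(x-u)/\lambda=\nabla f(u)$; see \cite{BC}. The next estimate comes from \cite[Appendix B.2]{CCSW}. We recall its proof in Appendix \ref{A:geo}.

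\begin{lemma}\label{L:moreau}
Let $f$ be convex and differentiable, and satisfy \eqref{PL} with $f^*=0$. If $u=\prox_{\lambda f}(x)$, then
$$f_\lambda(x)\le\frac{f(x)}{1+\lambda\mu}\qquad\text{and}\qquad f(u)\le\frac{f(x)}{(1+\lambda\mu)^2}.$$
\end{lemma}

We fix the constants
\begin{equation}\label{E:const}
\theta=1-\frac1{\sqrt6}\approx0.5918,\qquad A=\frac65\theta^2\approx0.4202,\qquad B=\frac{12}5\theta(1-\theta)\approx0.5798.
\end{equation}
They satisfy $A+B=\frac65\big(1-(1-\theta)^2\big)=1$. We choose $\lambda$ so that $(1+\lambda\mu)^{-1}=\theta$, that is, $\lambda\theta=(1-\theta)/\mu$.

Now let $m=\gamma-\alpha\beta>0$ and $v=\dot x+\beta\nabla f(x)$. Then $v(0)=0$ and $\dot v=-\alpha v-m\nabla f(x)$. Our second auxiliary function is
$$Z_t(u)=m\int_0^te^{-\alpha(t-s)}\big[f(x(s))+\ip{\nabla f(x(s))}{u-x(s)}\big]\,ds.$$
It is affine in $u$, with gradient $-v(t)$. Write $z(t)=Z_t(x(t))$. Since $f$ is convex and nonnegative,
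\begin{equation}\label{E:Zcont}
z+\ip v{x-u}=Z_t(u)\le\frac m\alpha f(u)\qquad\text{for all }u\in H.
\end{equation}
Differentiation gives
\begin{equation}\label{E:zdot}
\dot z=mf(x)-\alpha z-\ip v{\dot x}.
\end{equation}

\subsection{Convexity and the P{\L} inequality: a faster decay}
With $\rho=\frac25\alpha$, we use the energy
\begin{equation}\label{E:W}
W=\frac12\|v\|^2+(m+2\rho\beta)f(x)-2\rho z+3\rho^2\lambda f_\lambda(x).
\end{equation}
No minimizer of $f$ appears in this expression.

\begin{theorem}\label{T:dyn}
Let $f$ be convex and of class $C^2$, and satisfy \eqref{PL}. Given $m>0$, let the coefficients of \eqref{HBF} satisfy
$$0<\alpha\le\sqrt{5\theta\mu m},\qquad\beta\ge0,\qquad\gamma=m+\alpha\beta.$$
If $\dot x(0)=-\beta\nabla f(x_0)$, then, for all $t\ge0$,
$$f(x(t))-f^*\le8\,(f(x_0)-f^*)\,e^{-\frac25\alpha t}.$$
If $\beta>0$, we also have $\int_0^\infty e^{\frac25\alpha t}\|\nabla f(x(t))\|^2dt<\infty$.
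\end{theorem}

\begin{proof}
Write $g=\nabla f(x)$ and $u=\prox_{\lambda f}(x)$. The hypothesis on $\alpha$ reads $\rho^2\le\frac45\theta\mu m$. We differentiate \eqref{E:W} using \eqref{E:zdot} and $\dot x=v-\beta g$. The terms in $\ip vg$ cancel, and we get
$$\dot W=-\frac\rho2\|v\|^2-\beta(m+2\rho\beta)\|g\|^2-2\rho mf(x)+5\rho^2z+3\rho^2\ip{x-u}{\dot x}.$$
Therefore,
\begin{equation}\label{E:Wdot}
\dot W+\rho W=-\beta(m+2\rho\beta)\|g\|^2+2\rho^2\beta f(x)-\rho mf(x)+3\rho^2\big[z+\ip{x-u}{\dot x}+\rho\lambda f_\lambda(x)\big].
\end{equation}
Convexity gives $\ip g{x-u}\ge f(x)-f(u)\ge0$, so $\ip{x-u}{\dot x}\le\ip{x-u}v$. By \eqref{E:Zcont} and Lemma \ref{L:moreau}, the last term of \eqref{E:Wdot} is at most
$$3\rho^2\Big[\frac m\alpha\theta^2+\rho\,\frac{1-\theta}\mu\Big]f(x)\le\rho m(A+B)f(x)=\rho mf(x).$$
Moreover, \eqref{PL} gives $2\rho^2f(x)\le\frac{\rho^2}\mu\|g\|^2\le\frac m2\|g\|^2$. It follows that
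\begin{equation}\label{E:Wfinal}
\dot W+\rho W+\frac{\beta m}2\|g\|^2\le0.
\end{equation}
Taking $u=x$ in \eqref{E:Zcont} yields $2\rho z\le\frac45mf(x)$, and so $W\ge(\frac m5+2\rho\beta)f(x)$. Since $v(0)=0$ and $z(0)=0$, Lemma \ref{L:moreau} gives
$$W(0)\le\big((1+B)m+2\rho\beta\big)f(x_0)\le8\Big(\frac m5+2\rho\beta\Big)f(x_0).$$
Both assertions follow on multiplying \eqref{E:Wfinal} by $e^{\rho t}$ and integrating.
\end{proof}

\begin{remark}
The largest admissible $\alpha$ gives the exponent $\sqrt{4\theta\mu m/5}>0.688\sqrt{\mu m}$. The case $m=1$, $\beta=0$ is the heavy ball system. The case $m=2$ gives $0.973\sqrt\mu$, which is the rate that we now transfer to the algorithm.
\end{remark}

\section{Inertial algorithms}\label{S:alg}
In this section, $f$ is convex and $L$-smooth, and no second derivative is needed. The iterates of \eqref{AGM} do not change if we replace $f$ by $(f-f^*)/L$ and keep $\alpha h$ and $\gamma$ fixed. Outside the statement of Theorem \ref{T:alg}, we therefore assume $L=h=1$, $f^*=0$ and $\mu=q$.

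\subsection{The discrete energy and its basic estimate}
For $x\in H$, write $x^+=x-\nabla f(x)$ and $\psi(x)=f(x)-\frac12\|\nabla f(x)\|^2$. The quantity $\psi$ is also used in \cite{Park,WP}. For all $x,u\in H$, we have
\begin{equation}\label{E:basic}
0\le f(x^+)\le\psi(x)\qquad\text{and}\qquad\psi(x)+\ip{\nabla f(x)}{u^+-x^+}\le\psi(u).
\end{equation}
The first is the descent lemma. The second is a rearrangement of the inequality
$$f(u)\ge f(x)+\ip{\nabla f(x)}{u-x}+\tfrac12\|\nabla f(u)-\nabla f(x)\|^2$$
from \cite[Theorem 2.1.5]{Nesterov}.

Take numbers $0<\rho<\xi<a$, and run \eqref{AGM} with
\begin{equation}\label{E:param}
\alpha h=a,\qquad\gamma=2+a+\xi,\qquad y_0=x_0.
\end{equation}
Set $g_k=\nabla f(x_k)$, $\psi_k=\psi(x_k)$ and
$$R=1+\rho,\qquad b=\frac1{1+a},\qquad\nu=(1+\xi)b<1,\qquad\eta=\frac{\xi(1-bR)}{1+R\nu}>0.$$
The second line of \eqref{AGM} becomes $x_{k+1}=y_{k+1}+b(y_{k+1}-y_k)-\nu g_k$. Let $G_{-1}=0$ and $G_k=g_k+bG_{k-1}$. By induction,
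\begin{equation}\label{E:step}
y_{k+1}-y_k=-(G_k+\nu G_{k-1})\qquad(k\ge0).
\end{equation}
The discrete counterpart of $Z_t$ is the affine function
$$Z_k(w)=\sum_{j=0}^kb^{k-j}\big[\psi_j+\ip{g_j}{w-y_{j+1}}\big],$$
whose gradient is $G_k$. We write $z_k=Z_k(y_{k+1})$. Since $y_{j+1}=x_j^+$, \eqref{E:basic} gives
\begin{equation}\label{E:Zdisc}
Z_k(u^+)\le\frac{\psi(u)}{1-b}\qquad\text{for all }u\in H.
\end{equation}

It is convenient to isolate what we need from the Moreau envelope. Let $M:H\to[0,\infty)$ be convex and $1$-smooth, and let $c_1,c_2\ge0$. Assume that for every $y\in H$ there is $u\in H$ with
\begin{equation}\label{E:M}
M(y)\le c_1f(y),\qquad y-\nabla M(y)=u^+,\qquad\psi(u)\le c_2f(y).
\end{equation}
The energy sequence is
\begin{equation}\label{E:E}
E_k=\nu^2\|G_k\|^2+\psi_k-\xi b\,z_k+\eta\,M(y_{k+1}-\nu G_k),\qquad k\ge0.
\end{equation}
Its properties are collected in the next lemma, which is proved in Appendix \ref{A:energy}.

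\begin{lemma}\label{L:energy}
Assume \eqref{E:param} and \eqref{E:M}. Then $E_0\le(2+\eta c_1)f(x_0)$, and $E_k\ge(1-\xi/a)\psi_k$ for $k\ge0$. For $k\ge1$,
$$(1+\rho)E_k-E_{k-1}\le-D_1\psi_k-D_2\|G_k\|^2,$$
where
$$D_1=\xi-\rho-\xi\Big(1-\frac\rho a\Big)c_2-\rho\eta c_1,\qquad D_2=1-R\nu^2\Big(1+\frac\eta2\Big).$$
\end{lemma}

\subsection{Convex P{\L} functions with an arbitrary set of minimizers}
Section \ref{S:dyn} suggests taking $\xi=2\rho$ and $a\sim\frac52\rho$. A second order correction of $a$ absorbs the discretization error, and leads to our main result.

\begin{theorem}\label{T:alg}
Let $f:H\to\R$ be convex and $L$-smooth, and satisfy \eqref{PL} with $q=\mu/L\in(0,1]$. Set
$$\rho=\sqrt{\frac85\Big(1-\frac1{\sqrt6}\Big)q}>0.973\sqrt q,$$
and run \eqref{AGM} from $y_0=x_0$ with
$$h=\frac1{\sqrt L},\qquad\alpha h=\frac52\rho+\frac32\rho^2,\qquad\gamma=2+\alpha h+2\rho.$$
Then, for all $k\ge1$,
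$$f(y_k)-f^*\le13\,(f(x_0)-f^*)\,(1+\rho)^{-k+1}.$$
In addition, $\sum_{k\ge0}(1+\rho)^k\|\nabla f(x_k)\|^2<\infty$, and $(y_k)$ converges strongly to a minimizer of $f$.
\end{theorem}

\begin{proof}
Let $\lambda>0$ satisfy $(1+\lambda q)^{-1}=\theta$, and let $M=(1+\lambda)f_\lambda$. We first check that $M$ is admissible. Given $y,y'\in H$, let $u,u'$ be their images under $\prox_{\lambda f}$, and put $p=\nabla f(u)$, $p'=\nabla f(u')$. Then $y=u+\lambda p$ and $\nabla M(y)=(1+\lambda)p$, so $y-\nabla M(y)=u^+$. By the cocoercivity of $\nabla f$,
$$\ip{p-p'}{y-y'}=\ip{p-p'}{u-u'}+\lambda\|p-p'\|^2\ge(1+\lambda)\|p-p'\|^2.$$
Hence $M$ is $1$-smooth. Also, \eqref{PL} gives $\psi(u)\le(1-q)f(u)$. By Lemma \ref{L:moreau}, \eqref{E:M} holds with
$$c_1=(1+\lambda)\theta=\frac{1-\theta}q+\theta,\qquad c_2=(1-q)\theta^2.$$

We apply Lemma \ref{L:energy} with $\xi=2\rho$ and $1+a=(1+\rho)(1+\frac32\rho)$. For these values,
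$$\eta=\frac{6\rho^2}{4+7\rho},\qquad\frac1{R\nu^2}=1+\frac{\rho^2(5+9\rho)}{4(1+2\rho)^2},\qquad1-\frac\rho a=\frac35\cdot\frac{1+\rho}{1+\frac35\rho}\le\frac35\Big(1+\frac25\rho\Big).$$
The inequality $D_2>0$ is thus equivalent to $12(1+2\rho)^2<(4+7\rho)(5+9\rho)$. This reads $12+48\rho+48\rho^2<20+71\rho+63\rho^2$, which is true.

To estimate $D_1$, recall \eqref{E:const} and note that $\rho^2=\frac85\theta q\le q\le1$. On the one hand,
$$2\Big(1-\frac\rho a\Big)c_2\le A\Big(1+\frac25\rho\Big)(1-\rho^2)\le A+\frac25A\,\rho(1-\rho).$$
On the other hand, since $\frac32\theta<1<\frac74B$,
$$\eta c_1=\frac{B+\frac32\theta\rho^2}{1+\frac74\rho}\le B-\frac{\rho(1-\rho)}{1+\frac74\rho}\le B-\frac13\rho(1-\rho).$$
As $A+B=1$ and $\frac25A<\frac13$, we conclude that
$$\frac{D_1}\rho=1-2\Big(1-\frac\rho a\Big)c_2-\eta c_1\ge0.$$

Lemma \ref{L:energy} now gives $E_k\le R^{-k}E_0$. Since $\xi/a\le\frac45$ and $\eta c_1\le B$, we obtain
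$$f(y_{k+1})\le\psi_k\le5E_k\le5(2+B)R^{-k}f(x_0)\le13R^{-k}f(x_0).$$
Finally, multiply the last inequality of Lemma \ref{L:energy} by $R^{k-1}$ and sum over $k$. Because $D_2>0$ and $E_k\ge0$, we get $\sum_kR^k\|G_k\|^2<\infty$. The same then holds for $g_k=G_k-bG_{k-1}$. By \eqref{E:step}, the increments of $(y_k)$ decay geometrically. The sequence therefore converges, and its limit minimizes $f$ by continuity.
\end{proof}

\begin{remark}\label{R:QG}
The constant of \cite[Theorem 14]{WP} corresponds to the limit $\lambda\to\infty$. Indeed, under \eqref{QG} alone, $M=\frac12\dist(\cdot,S)^2$ satisfies \eqref{E:M} with $c_1=1/q$ and $c_2=0$, where $u$ is the projection of $y$ onto $S$. Take
$$\kappa=1+\tfrac1{\sqrt2},\qquad\rho=2(\sqrt2-1)\sqrt q,\qquad\xi=\kappa\rho,\qquad1+a=(1+\rho)\big(1+(\kappa-\tfrac12)\rho\big).$$
Then $\eta\le\frac12\kappa(\kappa-\frac12)\rho^2=(\kappa-1)q$, so $D_1\ge0$. The condition $D_2>0$ becomes
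$$\kappa(\kappa-\tfrac12)(1+\kappa\rho)^2<\big(4+(4\kappa-1)\rho\big)\big(\kappa-\tfrac34+(\kappa-\tfrac12)^2\rho\big),$$
which holds coefficient by coefficient. Lemma \ref{L:energy} thus recovers that constant, again without uniqueness. The gain from $0.828$ to $0.973$ comes from comparing each iterate with a proximal point instead of a minimizer.
\end{remark}

\section{Limits of the speedup}\label{S:lower}
We now bound what any method can achieve. A \emph{deterministic first order method} is a rule that, given $\mu$, $L$, $x_0$ and the pairs $(f(x_i),\nabla f(x_i))$ for $i<k$, produces the next query point $x_k$ and an approximate solution $y_k$. This covers \eqref{AGM}, as well as methods with restarts, line searches or unlimited memory.

The argument follows a classical pattern: a function that reveals one coordinate per query is combined with a resisting oracle \cite{NY,Nesterov,DroriTaylor}. As in \cite{GN}, the function is obtained by smoothing a maximum. The work lies in making its P{\L} constant large, and is carried out in Appendix \ref{A:hard}. Sequences in $\ell^2$ are indexed by $j\ge0$.

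\begin{lemma}\label{L:hard}
Let $\varepsilon\in(0,1)$ and $\Lambda=\frac{\sqrt3+1}2-\frac{\sqrt3-1}2\varepsilon^2$. There is $C>0$ with the following property. Given $\rho\in(0,\varepsilon/6]$, set $m=\frac12\Lambda\rho^2(1-\rho)^{C+1}$ and $\delta_j=\sqrt{\rho(1-\rho)^j}$. Then there is a convex $1$-smooth function $\varphi:\ell^2\to\R$, with $\varphi(0)=0$, such that:
\begin{enumerate}
\item[(i)] $\|\nabla\varphi(x)\|^2\ge\frac{2m}{1+m}\varphi(x)$ and $\varphi(x)\ge\frac m{1+2m}\|x\|^2$ for all $x\in\ell^2$;
\item[(ii)] if $x_j=\delta_j$ for all $j\ge k$, then the coordinates of $\nabla\varphi(x)$ with index $j>k$ vanish.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{T:lower}
Let $H$ be infinite dimensional, and consider either of the following cases:
\begin{enumerate}
\item[(a)] the hypothesis is \eqref{PL}, and $c>\sqrt{2(\sqrt3-1)}\approx1.2100$;
\item[(b)] the hypothesis is \eqref{QG}, and $c>\sqrt{\sqrt3-1}\approx0.8556$.
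\end{enumerate}
There is $q_0>0$ such that the following holds whenever $q=\mu/L\le q_0$. For every deterministic first order method and every $x_0\in H$, some convex $L$-smooth function $f$ satisfies the hypothesis, has $\dist(x_0,S)=1$, and gives
$$f(y_k)-f^*\ge\frac\mu2\,(1-c\sqrt q)^k\qquad\text{for all }k\ge0.$$
\end{theorem}

\begin{proof}
As $\varepsilon\to0$, we have $1/\Lambda\to\sqrt3-1$. Fix $\varepsilon$ so that $\Lambda c^2>2$ in case (a), and $\Lambda c^2>1$ in case (b). Let $\rho=c\sqrt q$, so that $m\sim\frac12\Lambda c^2q$ as $q\to0$. For small $q$ we then have $\rho\le\varepsilon/6$ and $\frac{2m}{1+2m}\ge q$. In case (a) we also have $\frac m{1+m}\ge q$.

Given an orthonormal sequence $(u_j)$ in $H$, define $T:H\to\ell^2$ and $f$ by
$$Tx=\big(\delta_j+\ip{u_j}{x-x_0}\big)_{j\ge0},\qquad f(x)=L\,\varphi(Tx).$$
This $f$ is convex and $L$-smooth, with $f^*=0$, $\dist(x,S)=\|Tx\|$ and $\|\nabla f(x)\|=L\|\nabla\varphi(Tx)\|$. By (i), it satisfies \eqref{QG}, and also \eqref{PL} in case (a). Moreover, $\dist(x_0,S)=\|\delta\|=1$.

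We choose the vectors $u_j$ while the method runs. Once $x_k$ and $y_k$ are known, let $u_k$ be a unit vector orthogonal to $u_0,\dots,u_{k-1}$, and to $x_i-x_0$ and $y_i-x_0$ for all $i\le k$. With this rule, $Tx_k$ and $Ty_k$ agree with $\delta$ in all coordinates $j\ge k$. By (ii), $f(x_k)$ and $\nabla f(x_k)$ are determined by $u_0,\dots,u_k$, so the construction is consistent. Finally,
$$f(y_k)\ge\frac\mu2\|Ty_k\|^2\ge\frac\mu2\sum_{j\ge k}\delta_j^2=\frac\mu2(1-\rho)^k,$$
which is the stated bound.
\end{proof}

\section{Conclusions}
Using a Moreau envelope in the energy, we have shown that \eqref{AGM} reaches $\rho=0.973\sqrt q$ on smooth convex P{\L} functions, with no condition on the minimizers. Denote by $c_{\rm QG}$, $c_{\rm PL}$ and $c_{\rm SC}$ the best constants $c$ in $\rho\sim c\sqrt q$ that deterministic methods can achieve for smooth convex functions under quadratic growth, the P{\L} inequality and strong convexity. Theorems \ref{T:alg} and \ref{T:lower}, together with \cite{TMM,DroriTaylor}, give
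$$c_{\rm QG}<0.856<0.973<c_{\rm PL}<1.211<2=c_{\rm SC}.$$
The exact value of $c_{\rm PL}$ remains open. In particular, we do not know whether it reaches the value $1$ that Nesterov's method guarantees under strong convexity.

\appendix

\section{Proof of Lemma \ref{L:moreau}}\label{A:geo}
Since $f_\lambda(x)=f(u)+\frac\lambda2\|\nabla f(u)\|^2$, inequality \eqref{PL} at $u$ gives
\begin{equation}\label{E:sandwich}
(1+\lambda\mu)f(u)\le f_\lambda(x)\le\frac{1+\lambda\mu}{2\mu}\|\nabla f(u)\|^2.
\end{equation}
The envelope satisfies the Hamilton--Jacobi identity $\frac{d}{d\lambda}f_\lambda(x)=-\frac12\|\nabla f(u)\|^2$. By the second inequality in \eqref{E:sandwich}, the function $\lambda\mapsto(1+\lambda\mu)f_\lambda(x)$ is nonincreasing on $(0,\infty)$. Its limit at $0$ is at most $f(x)$, because $f_\lambda\le f$. This proves the first claim. The second then follows from the first inequality in \eqref{E:sandwich}. \qed

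\section{Proof of Lemma \ref{L:energy}}\label{A:energy}
Write $w_k=y_{k+1}-\nu G_k$. Taking $u=x_k$ in \eqref{E:Zdisc} gives $bz_k\le\psi_k/a$. Since $M\ge0$, it follows that $E_k\ge(1-\xi/a)\psi_k$.

For $k=0$, we have $z_0=\psi_0\ge0$ and
$$\psi_0+\nu^2\|g_0\|^2\le f(x_0)+\tfrac12\|g_0\|^2\le2f(x_0).$$
Also, $w_0=x_0-(1+\nu)g_0$ with $0<1+\nu<2$, so $M(w_0)\le c_1f(w_0)\le c_1f(x_0)$. This proves the bound on $E_0$.

Now let $k\ge1$ and $\Delta=y_{k+1}-y_k$. Inequality \eqref{E:basic}, with $x=x_k$ and $u=x_{k-1}$, gives
\begin{equation}\label{E:B1}
R\psi_k-\psi_{k-1}\le\rho\psi_k+\ip{g_k}\Delta.
\end{equation}
By the definition of $Z_k$, we have $z_k=\psi_k+bz_{k-1}+b\ip{G_{k-1}}\Delta$. Hence
\begin{equation}\label{E:B2}
-\xi b\,(Rz_k-z_{k-1})=\xi(1-bR)z_k-\xi\psi_k-\xi b\ip{G_{k-1}}\Delta.
\end{equation}
Observe that $g_k-\xi bG_{k-1}=G_k-\nu G_{k-1}$. By \eqref{E:step}, the inner product terms in \eqref{E:B1} and \eqref{E:B2} add up to $\nu^2\|G_{k-1}\|^2-\|G_k\|^2$. Consequently,
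\begin{equation}\label{E:B3}
RE_k-E_{k-1}\le-(\xi-\rho)\psi_k+\xi(1-bR)z_k-(1-R\nu^2)\|G_k\|^2+\eta\big[RM(w_k)-M(w_{k-1})\big].
\end{equation}

It remains to estimate the last bracket. Put $y=y_{k+1}$. Then $w_k=y-\nu G_k$, and \eqref{E:step} shows that $w_{k-1}=y+G_k$. As $M$ is $1$-smooth and convex,
$$M(w_k)\le M(y)-\nu\ip{\nabla M(y)}{G_k}+\frac{\nu^2}2\|G_k\|^2,\qquad M(w_{k-1})\ge M(y)+\ip{\nabla M(y)}{G_k}.$$
Let $u$ be the point given by \eqref{E:M}. Using \eqref{E:Zdisc} and $f(y)\le\psi_k$, we get $M(y)\le c_1\psi_k$ and
$$z_k-\ip{\nabla M(y)}{G_k}=Z_k(u^+)\le\frac{c_2\psi_k}{1-b}.$$
Together, these inequalities yield
$$RM(w_k)-M(w_{k-1})\le\rho c_1\psi_k+(1+R\nu)\Big(\frac{c_2\psi_k}{1-b}-z_k\Big)+\frac{R\nu^2}2\|G_k\|^2.$$
We insert this into \eqref{E:B3}. The terms in $z_k$ cancel, because $\eta(1+R\nu)=\xi(1-bR)$. Since $\frac{1-bR}{1-b}=1-\frac\rho a$, what remains is $-D_1\psi_k-D_2\|G_k\|^2$. \qed

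\section{Proof of Lemma \ref{L:hard}}\label{A:hard}

\noindent{\bf Step 1: a function of two variables.}
Let $\omega=\frac{\sqrt3-1}2$, so that $2\omega(1+\omega)=1$. Define
$$\Psi(e,s)=\max_{\varepsilon\le t\le1}\{te+\chi(t)s\},\qquad\chi(t)=(1-t)(1+\omega+\omega t).$$
The function $\Psi$ is convex and positively homogeneous. It is strictly increasing in $e$ and nondecreasing in $s$. Since $t+\chi(t)=1+\omega-\omega t^2$, we have $\Psi(1,1)=\Lambda\in[1,2]$.

For $e>0$ and $s\ge0$, the maximizer is unique and depends only on $\sigma=s/e$. We call it $t(\sigma)$. It is the projection of $(1/\sigma-1)/(2\omega)$ onto $[\varepsilon,1]$, with $t(0)=1$, and $\nabla\Psi(e,s)=\big(t(\sigma),\chi(t(\sigma))\big)$.

We claim that there is $C>0$, depending only on $\varepsilon$, such that
\begin{equation}\label{E:chain}
\Psi\Big(\tau,\sqrt{\tau(1+\sigma^2-\tau)}\Big)\le\Psi(1,\sigma)-\rho(1-\rho)^Ct(\sigma)^2\qquad(\sigma\ge0,\ 0<\tau\le1-\rho).
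\end{equation}
Denote the left-hand side by $J(\tau)$, so that $J(1)=\Psi(1,\sigma)$. For $\tau\in(0,1)$, put $\sigma_\tau=\sqrt{(1+\sigma^2)/\tau-1}$ and $t=t(\sigma_\tau)$. Then
$$J'(\tau)=t-\chi(t)\,\frac{1-\sigma_\tau^2}{2\sigma_\tau}.$$
If $t=1$, then $J'(\tau)=1$. Otherwise $\sigma_\tau\ge1/(1+2\omega t)$, and so
$$\chi(t)\,\frac{1-\sigma_\tau^2}{2\sigma_\tau}\le2\omega t(1-t)\,\frac{(1+\omega+\omega t)(1+\omega t)}{1+2\omega t}\le2\omega(1+\omega)\,t(1-t)=t(1-t).$$
Here we used $(1+\omega)(1+2\omega t)-(1+\omega+\omega t)(1+\omega t)=\omega^2t(1-t)\ge0$. In both cases, $J'(\tau)\ge t(\sigma_\tau)^2$.

The function $t(\cdot)$ is positive and continuous. It is smooth on a compact subinterval of $(0,\infty)$, and constant on each side of it. Hence $\ln t(\sigma)^2$ is a Lipschitz function of $\ln(1+\sigma^2)$. Let $C$ be its Lipschitz constant. Since $\ln(1+\sigma_\tau^2)=\ln(1+\sigma^2)-\ln\tau$, we get $J'(\tau)\ge\tau^Ct(\sigma)^2$. Thus $J$ is increasing, and integration over $[1-\rho,1]$ proves \eqref{E:chain}.

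\medskip\noindent{\bf Step 2: the construction.}
Let $\tau_j=(1-\rho)^j$, so that $\delta_j^2=\rho\tau_j$ and $\sum_{i\ge j}\delta_i^2=\tau_j$. For $p\in\ell^2$, set
$$e_j=\frac{\tau_jp_j}{\delta_j},\qquad s_j=\Big(\tau_j\sum_{i<j}p_i^2\Big)^{1/2},\qquad P_j(p)=\Psi(e_j,s_j).$$
Each $P_j$ is convex and positively homogeneous, and depends only on $p_0,\dots,p_j$. On the box $\mathcal B=\{p:0\le p_j\le\delta_j\text{ for all }j\}$, it is nondecreasing in each coordinate and satisfies $e_j\le P_j\le2\sqrt{\tau_j}$.

Let $K=\rho^2(1-\rho)^C$, so that $2m=(1-\rho)K\Lambda$. Define $F=K\sup_jP_j$ on $\mathcal B$, and $F=+\infty$ elsewhere. This function is convex, lower semicontinuous and nonnegative, and it vanishes only at $0$. We take
$$\varphi(x)=\min_p\Big\{F(p)+\frac12\|x-p\|^2\Big\}.$$
Then $\varphi$ is convex and $1$-smooth, with $\varphi(0)=0$. If $p=\prox_F(x)$, then $\nabla\varphi(x)=x-p\in\partial F(p)$.

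\medskip\noindent{\bf Step 3: proof of (i).}
Fix $p\in\mathcal B\setminus\{0\}$, and let $\phi=F(p)/(K\Lambda)>0$. We first show by induction that $s_j\le\phi$ for all $j$. We have $s_0=0$ and
$$s_{j+1}^2=(1-\rho)(s_j^2+\rho e_j^2).$$
Write $e=e_j/\phi$ and $s=s_j/\phi$, and suppose that $s\le1$. It is enough to prove $s^2+\rho e^2\le1+\rho$, which is clear if $e\le1$. Suppose $e>1$. Using $t=1$ and $t=\varepsilon$ in the inequality $\Psi(e,s)\le\Lambda$, we find
$$e\le2\qquad\text{and}\qquad\varepsilon(e-1)\le(\Lambda-\varepsilon)(1-s)\le2(1-s).$$
Since $\rho\le\varepsilon/6$, it follows that
$$s^2+\rho e^2\le1-\frac\varepsilon2(e-1)+\rho+3\rho(e-1)\le1+\rho.$$

Call an index $j$ \emph{active} if $P_j(p)=\Lambda\phi=\Psi(\phi,\phi)$. Active indices exist, because $P_j(p)\to0$. For an active $j$, the bound $s_j\le\phi$ forces $e_j\ge\phi$, and hence $\tau_j\ge\phi$. Let $n$ be the first index with $\tau_n<\phi$. All active indices are smaller than $n$. In particular, $n\ge1$ and $\tau_n\ge(1-\rho)\phi$. The vector $d=(p_0,\dots,p_{n-1},0,0,\dots)$ therefore satisfies
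\begin{equation}\label{E:d}
\|d\|^2=\frac{s_n^2}{\tau_n}\le\frac\phi{1-\rho}=\frac{F(p)}{2m},\qquad\|p\|^2\le\|d\|^2+\tau_n\le\frac{F(p)}m.
\end{equation}
For $r\in(0,1)$, the point $p-rd$ belongs to $\mathcal B$. We have $P_j(p-rd)=(1-r)P_j(p)$ for $j<n$, while
$$\sup_{j\ge n}P_j(p-rd)\le\sup_{j\ge n}P_j(p)<\Lambda\phi.$$
Thus $F(p-rd)=(1-r)F(p)$ for small $r$. Every $g\in\partial F(p)$ then satisfies $\ip gd\ge F(p)$. With \eqref{E:d}, this gives
$$\|g\|^2\ge2mF(p)\qquad\text{and}\qquad F(p)\ge m\|p\|^2.$$
Both inequalities also hold at $p=0$. Taking $p=\prox_F(x)$ and $g=\nabla\varphi(x)$, we conclude that
$$\varphi(x)=F(p)+\frac12\|g\|^2\le\frac{1+m}{2m}\|g\|^2,\qquad\varphi(x)\ge m\|p\|^2+\frac12\|x-p\|^2\ge\frac m{1+2m}\|x\|^2.$$

\medskip\noindent{\bf Step 4: proof of (ii).}
Suppose that $x_j=\delta_j$ for $j\ge k$. Let $F_k=K\max_{j\le k}P_j$ on $\mathcal B$, and $F_k=+\infty$ elsewhere. The point $p=\prox_{F_k}(x)$ satisfies $p_j=\delta_j=x_j$ for $j>k$. We show that $P_j(p)\le P_k(p)$ for all $j>k$. This gives $F(p)=F_k(p)$. Since $F_k\le F$, it then follows that $p=\prox_F(x)$, which proves (ii).

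Write $r=p_k/\delta_k\in[0,1]$ and $\sigma=s_k/\tau_k$, so that $P_k(p)=\tau_k\Psi(r,\sigma)$. The convex increasing function $\Psi(\cdot,\sigma)$ has slope at most $t(\sigma)$ on $[0,1]$. The $k$-th coordinate contributes $\frac12\rho\tau_k(1-r)^2$ to $\frac12\|x-p\|^2$. Increasing $r$ cannot decrease $F_k(p)+\frac12\|x-p\|^2$, so $\rho(1-r)\le Kt(\sigma)$. Therefore,
\begin{equation}\label{E:Pk}
\frac{P_k(p)}{\tau_k}\ge\Psi(1,\sigma)-(1-r)t(\sigma)\ge\Psi(1,\sigma)-\rho(1-\rho)^Ct(\sigma)^2.
\end{equation}
For $j>k$, put $\tau=\tau_j/\tau_k\le1-\rho$. Then $e_j=\tau_j$ and $s_j^2\le\tau_j(\sigma^2\tau_k+\tau_k-\tau_j)$, whence
$$\frac{P_j(p)}{\tau_k}\le\Psi\Big(\tau,\sqrt{\tau(1+\sigma^2-\tau)}\Big).$$
By \eqref{E:chain} and \eqref{E:Pk}, we obtain $P_j(p)\le P_k(p)$. \qed

\end{document}
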